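# Uniform Mean Square Error Dominance in Bayesian Localization: Rényi Orders Between One Half and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations from one sensor are needed to match the mean square error of another sensor for all priors simultaneously. For smooth sensors on a compact state space, which may be finite or a continuum in any dimension, the optimal rate is the smallest ratio of Rényi divergences between pairs of states, over the orders in $[1/2,2]$. No total positivity or single crossing condition is needed, and likelihood ratios may be unbounded. The same rate orders the expectation of any fixed strongly convex function of the conditional mean. For mutual information the range of orders is $[1/2,1]$. We compute both rates for Laplace versus Gaussian noise, where convex dominance and Blackwell dominance fail at every sample size.

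## I. Introduction

A state $X$ with prior $\pi$ lies in a compact set $\mathbb X\subset\mathbb R^d$. A sensor $P$ produces observations $Y_1,Y_2,\dots$ that are independent given $X=x$, each with density $p_x$. After $k$ observations, Bayesian localization returns the conditional mean and incurs a mean square error (MSE):
$$m_P(k,\pi)=\mathbb E\{X\mid Y_{1:k}\},\qquad \operatorname{MSE}_P(k,\pi)=\mathbb E|X-m_P(k,\pi)|^2 .$$
A second sensor $Q$ has densities $q_x$.

Krishnamurthy [1] asks when $P$ has the smaller MSE for every prior and every $k$. He gives sufficient conditions for the stronger property that $m_P$ dominates $m_Q$ in the convex order. Many pairs of sensors cannot be ranked in this way, which leads to a quantitative question: *how many observations of $Q$ can $k$ observations of $P$ replace, if the MSE is not allowed to increase for any prior?*

Asymptotics for a fixed prior do not answer this question, because the unfavorable prior can change with $k$. It may have exponentially small atoms and clusters on many scales. Nevertheless the answer has a simple form. Let
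$$D_\alpha(p\|p')=\frac1{\alpha-1}\log\int p^\alpha (p')^{1-\alpha}dy$$
be the Rényi divergence, with $D_1$ the Kullback–Leibler divergence. For $r\in\{1,2\}$ define
$$\rho_r(P,Q)=\inf_{x\ne x'}\ \inf_{1/2\le\alpha\le r}\ \frac{D_\alpha(p_x\|p_{x'})}{D_\alpha(q_x\|q_{x'})},\tag{1}$$
where a ratio with zero denominator is $+\infty$.

**Theorem (Informal).** *For smooth sensors and $\kappa<\rho_2(P,Q)$, every sufficiently large $k$ satisfies*
$$\operatorname{MSE}_P(k,\pi)\le\operatorname{MSE}_Q(\lfloor\kappa k\rfloor,\pi)\quad\text{for all priors }\pi .$$
*The constant $\rho_2$ cannot be increased.*

Only pairs of states enter (1), although two-point priors do not determine the ranking at a fixed sample size (Sec. III-B). Orders above two play no role. To see why the number two appears, put mass $\epsilon$ at $b$ and the remaining mass at $a$. An observation then reduces the MSE by $\epsilon^2|b-a|^2\chi^2(p_b\|p_a)+o(\epsilon^2)$. So even an extremely lopsided prior detects only the second moment of the likelihood ratio.

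*Applications.* The proof also shows that $\rho_1$ is the optimal rate for mutual information. The MSE result applies to one step of a two time scale filter, and to fixed-interval smoothing under arbitrary state dynamics.

*Limitations.* The state space must be compact. The required sample size comes from a compactness argument and is not explicit. We do not decide the boundary case $\kappa=\rho_2$.

*Related Works.* The conditions in [1] build on Lehmann's order [2] and integral precision [3]. The closest large sample results concern Blackwell dominance. For two states and bounded likelihood ratios, Mu, Pomatto, Strack and Tamuz [4, Proposition 3] show that the Blackwell rate is (1) with all orders $\alpha\ge1/2$. For finitely many states and observation symbols, Farooq, Fritz, Haapasalo and Tomamichel [5] obtain a criterion that requires multivariate Rényi divergences; see [6] for unequal supports. These results give sufficient conditions for MSE dominance on finite state spaces. They do not give the MSE rate, even for two states (Sec. III-C), and they do not cover a continuum of states.

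For a fixed prior on finitely many states, Chernoff information governs decision risk [7] and mutual information [8]. With sequential stopping, pairwise Kullback–Leibler divergences give the ranking [9].

Several ideas in our proof have antecedents. Auxiliary experiments, or catalysts, are used in [4], [5]. Our converse uses a form of the classical integral representation of operator convex powers; see [10], [11] for related channel comparisons. Lemma 6 is in the spirit of the eventual positivity theorems of Pólya and Handelman [12]. The new steps are a compactification of the priors on which the normalized gain of a sensor is continuous, and a classification of the eigenmeasures of Bayes' rule on that space.

*Organization.* Sec. II states the assumptions and results. Sec. III gives examples, and Sec. IV treats filtering and smoothing. The Appendix proves the main theorems.

## II. Uniform Dominance for Bayesian Localization

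### A. Localization Model

A sensor $P$ is a jointly measurable family of probability densities $p_x(y)$, $x\in\mathbb X$, with respect to a $\sigma$-finite measure $dy$. Different sensors may have different observation spaces. The sensor $P\otimes Q$ takes one conditionally independent observation from each factor, and $P^k$ is the $k$-fold product. A prior is any Borel probability measure on $\mathbb X$. We write $I_P(k,\pi)=I(X;Y_{1:k})$.

Call $\phi\in C^2(\mathbb R^d)$ *strongly convex* if its Hessian is positive definite on the convex hull of $\mathbb X$. The choice $\phi(m)=|m|^2$ corresponds to the MSE, since $\operatorname{MSE}_P=\mathbb E|X|^2-\mathbb E|m_P|^2$. Other choices correspond to Bregman losses.

### B. Assumptions and Main Result

**(A1)** [State space] $\mathbb X$ is compact and has at least two points. Moreover $d=1$, or $\mathbb X$ is finite, or $\mathbb X$ is the closure of an open set.

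**(A2)** [Smoothness] There is a measurable $p_*>0$ such that $p_x\ge p_*$ for all $x\in\mathbb X$, and $x\mapsto p_x$ extends to a $C^1$ map from a neighborhood of $\mathbb X$ into $\mathcal H=L^2(dy/p_*)$.

**(A3)** [Identifiability] For some $c>0$, $\|p_x-p_{x'}\|_1\ge c|x-x'|$ for all $x,x'\in\mathbb X$.

**Theorem 1 (Uniform dominance of the conditional mean).** *Assume (A1). Let $P$ satisfy (A2) and (A3), and let $Q$ satisfy (A2). Fix a strongly convex $\phi$.*

1. *For each $0<\kappa<\rho_2(P,Q)$ there is $k_0$ such that, for all $k\ge k_0$, all $l\le\kappa k$ and all priors $\pi$,*
$$\mathbb E\,\phi\big(m_P(k,\pi)\big)\ge\mathbb E\,\phi\big(m_Q(l,\pi)\big).\tag{2}$$
2. *If $k,l\ge1$ and $l>\rho_2(P,Q)\,k$, then (2) fails for some prior supported on two points.*

*In particular, if $\rho_2>1$, then $\operatorname{MSE}_P(k,\cdot)\le\operatorname{MSE}_Q(k,\cdot)$ for all large $k$. If $\rho_2<1$, this holds for no $k\ge1$.*

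**Theorem 2 (Uniform dominance of mutual information).** *Under the same assumptions, statements 1 and 2 hold with $\rho_1$ in place of $\rho_2$ and $I_P(k,\pi)\ge I_Q(l,\pi)$ in place of (2).*

In the terminology of [13], $\rho_1$ is the optimal rate at which repeated observations from $P$ are *more capable* than those from $Q$. Since $\rho_1\ge\rho_2$, every rate below the MSE threshold also orders the Shannon capacities of the channels $X\mapsto Y_{1:k}$ for large $k$.

### C. Discussion of Assumptions (A1)–(A3)

**(A1).** The three alternatives ensure that, near a non-isolated state, pairs of states point in every direction. Then (1) controls the whole Fisher information matrix.

**(A2).** For finite $\mathbb X$ and positive densities, this says that all pairwise $\chi^2$ divergences are finite. For finite alphabets it holds when the observation probabilities are positive and $C^1$. Dominated convergence verifies it for additive Gaussian and Laplace noise. By Cauchy–Schwarz, $\|\cdot\|_1\le\|\cdot\|_{\mathcal H}$.

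**(A3).** This gives $D_{1/2}(p_x\|p_{x'})\ge c^2|x-x'|^2/4$, while (A2) gives $D_2(q_x\|q_{x'})\le C|x-x'|^2$. Hence $\rho_2>0$.

Both (A2) and (A3) pass from $P$ to $P^k$.

## III. Examples of Uniform Dominance

### A. Example 1. Laplace versus Gaussian Noise

Let $\mathbb X=[0,L]$. Sensor $P$ adds noise with density $\frac12e^{-|w|}$, and sensor $Q$ adds $N(0,\sigma^2)$ noise.

No number of Laplace observations convex dominates a single Gaussian observation. Indeed, under the uniform prior on $\{0,L\}$, the Laplace likelihood ratio is bounded, so $m_P(k,\pi)\le\lambda$ for some $\lambda<L$. The Gaussian conditional mean exceeds $\lambda$ with positive probability. Thus (2) fails for the convex function $(m-\lambda)^+$, and Blackwell dominance fails as well. This also shows that Theorem 1 does not extend to all convex functions simultaneously.

**Proposition 3.** *For these sensors,*
$$\rho_2=\frac{\sigma^2}{L^2}\log\frac{2e^L+e^{-2L}}3,\qquad \rho_1=\frac{2\sigma^2}{L^2}\big(L-1+e^{-L}\big).$$

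*Proof.* For states at distance $\delta$, the Gaussian divergence is $\alpha\delta^2/(2\sigma^2)$. For Laplace noise, with $z=(\alpha-\frac12)^2$, direct integration gives
$$\frac{D_\alpha}{\alpha}=\frac{\log A(z)}{z-1/4},\qquad A(z)=e^{-\delta/2}\Big(\cosh(\delta\sqrt z)+\frac{\sinh(\delta\sqrt z)}{2\sqrt z}\Big).$$
The function $A$ is entire of order $1/2$. At a zero $z$ of $A$, the function $u(t)=\sinh(t\sqrt z)/\sqrt z$ satisfies $u''=zu$, $u(0)=0$ and $u'(\delta)=-u(\delta)/2$. Therefore
$$z\int_0^\delta|u|^2=-\tfrac12|u(\delta)|^2-\int_0^\delta|u'|^2<0 .$$
All zeros are thus negative, and Hadamard's factorization makes $\log A$ concave on $[0,\infty)$. Since $A(1/4)=1$, the ratio $D_\alpha/\alpha$ decreases for $\alpha\ge1/2$. So the infimum over $\alpha$ in (1) is at $\alpha=r$.

Now $D_1=\delta-1+e^{-\delta}$ and $D_2=\log((2e^\delta+e^{-2\delta})/3)$. Both vanish at $\delta=0$ together with their first derivatives, and both have decreasing second derivatives on $[0,\infty)$. Hence $D_r/\delta^2$ decreases, and the infimum is at $\delta=L$. ∎

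Take equal noise variances, so $\sigma^2=2$. The Laplace sensor then has twice the Fisher information, for every $L$. It eventually has the smaller MSE for all priors if $L<L_2\approx1.45$, and it never does if $L>L_2$. The corresponding threshold for mutual information is $L_1\approx2.56$.

### B. Example 2. Two-Point Priors Do Not Suffice at a Fixed Sample Size

Let $\mathbb X=\{1,2,3\}$ and take binary observations. The success probabilities are $(0.1,0.9,0.5)$ for $P$ and $(0.4,0.5,0.6)$ for $Q$.

For each pair of states, the two values of the likelihood ratio of $Q$ lie strictly between those of $P$. Every strictly convex function of the likelihood ratio therefore has larger expectation for $P$. So $P$ is better for every two-point prior, and continuity in $\alpha$ gives $\rho_2>1$.

Under the prior $(1,4,4)/9$, however, $m_P(1,\pi)=7/3$ for both observations. Thus one observation of $P$ does not reduce the MSE at all, whereas one observation of $Q$ does. By Theorem 1, no such prior exists once $k$ is large.

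### C. Example 3. Every Order Between One Half and Two Is Needed

Take two states $a,b$ and the alphabet $\{-1,0,\dots,4\}$. Choose a positive probability vector $q_a$ such that $q_b(y)=2^yq_a(y)$ also sums to one. Given $\alpha_0$ and $\epsilon>0$, define $c_y$ by
$$\sum_yc_yz^y=(z-1)(z-2)\big((z-2^{\alpha_0})^2-\epsilon\big).$$
For small $\eta>0$, the formulas $p_a=q_a+\eta c$ and $p_b(y)=2^yp_a(y)$ define a sensor, and
$$\frac{\sum p_b^\alpha p_a^{1-\alpha}-\sum q_b^\alpha q_a^{1-\alpha}}{\alpha(\alpha-1)}=\eta\,\frac{(2^\alpha-1)(2^\alpha-2)}{\alpha(\alpha-1)}\big((2^\alpha-2^{\alpha_0})^2-\epsilon\big).$$
The fraction on the right, extended by continuity, is positive for all real $\alpha$. Exchanging $a$ and $b$ replaces $\alpha$ by $1-\alpha$.

For $\alpha_0\in[1/2,2]$, sensor $P$ therefore has strictly larger divergences at all orders in $[1/2,2]$ outside an arbitrarily small neighborhood of $\alpha_0$, and yet $\rho_2<1$. For $\alpha_0=3$ and small $\epsilon$ we obtain $\rho_2>1$, although the reversal at order three prevents $P^k$ from Blackwell dominating $Q^k$ for any $k$.

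## IV. Example. Two Time Scale Filtering and Smoothing

As in [1], let a state process $X_1,X_2,\dots$ evolve on a slow time scale, with $\Delta$ conditionally independent observations of each $X_t$.

**Corollary 4.** *Suppose the assumptions of Theorem 1 hold and $\rho_2(P,Q)>1$.*

1. *For all large $\Delta$, one step of the optimal filter has no larger MSE with $P$ than with $Q$, for every transition kernel and every common previous posterior.*
2. *Let $\mathbb X$ be finite or the closure of an open set, and fix a horizon $N$. For all large $\Delta$, the total smoothing error*
$$\sum_{t=1}^N\mathbb E\big|X_t-\mathbb E\{X_t\mid\text{all }N\Delta\text{ observations}\}\big|^2$$
*is no larger with $P$ than with $Q$, for every joint law of $X_1,\dots,X_N$.*

*Proof.* For statement 1, use the predicted distribution as the prior in Theorem 1. For statement 2, regard the path as a static state in $\mathbb X^N$, and regard one observation of every coordinate as a single observation. Assumptions (A1)–(A3) are inherited. Rényi divergences add over the coordinates, so $\rho_2$ is unchanged and Theorem 1 applies. ∎

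## V. Discussion

Convex dominance requires one sample size to work for all convex functions. Fixing a strongly convex function, while keeping uniformity over priors, gives an exact criterion that involves only pairs of states and orders at most two. Three problems remain: explicit bounds on $k_0$, unbounded state spaces, and a version of Corollary 4 that is uniform in the horizon.

## Appendix. Proof of Theorems 1 and 2

We prove both theorems together. Let $m(\pi)$ be the mean of $\pi$, let $v(\pi)=\int|x-m(\pi)|^2d\pi$, and let $\pi_Y$ be the posterior after observing $Y$. Define the *gain* of a sensor by
$$G_P(\pi)=\begin{cases}\mathbb E\,\phi(m(\pi_Y))-\phi(m(\pi)),&r=2\ \text{(Theorem 1)},\\ I(X;Y),&r=1\ \text{(Theorem 2)}.\end{cases}$$
The gain is nonnegative and vanishes at point masses. It satisfies the chain rule
$$G_{S\otimes P}(\pi)=G_S(\pi)+\mathbb E\,G_P(\pi_Y),\qquad Y\text{ observed by }S.\tag{3}$$
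Write $P\succeq Q$ if $G_P\ge G_Q$ at every prior. By (3), $S\otimes P\succeq S$, and $P\succeq Q$ implies $S\otimes P\succeq S\otimes Q$.

The main task is to show that $\rho_r(P,Q)>1$ implies $E^n\otimes P\succeq E^n\otimes Q$ for a suitable auxiliary sensor $E$. The factor $E^n$ can be reused, and it costs only a fixed number of observations of $P$.

### A. Two-Point Priors and the Converse

For $a\ne b$ let $\pi_s=(\delta_a+s\delta_b)/(1+s)$, $s>0$, and put
$$H_\alpha(p_b,p_a)=\frac{\int p_b^\alpha p_a^{1-\alpha}dy-1}{\alpha(\alpha-1)},$$
extended continuously to $\alpha=0,1$. For $\alpha>0$ this is a strictly increasing function of $D_\alpha(p_b\|p_a)$. Also $H_\alpha(p_b,p_a)=H_{1-\alpha}(p_a,p_b)$.

**Lemma 1.** *For $1-r<\alpha<r$ there is $C_\alpha\in(0,\infty)$, independent of the sensor, such that*
$$\int_0^\infty(1+s)G_P(\pi_s)\,s^{-\alpha-1}ds=C_\alpha H_\alpha(p_b,p_a).$$

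*Proof.* Put $\Psi(s)=(1+s)\phi(m(\pi_s))$ if $r=2$, and $\Psi(s)=s\log s-(1+s)\log(1+s)$ if $r=1$. Respectively,
$$\Psi''(s)=\frac{(b-a)^\top\nabla^2\phi(m(\pi_s))(b-a)}{(1+s)^3},\qquad \Psi''(s)=\frac1{s(1+s)}.$$
So $C_\alpha=\int_0^\infty s^{1-\alpha}\Psi''(s)ds$ is positive and finite. Let $\Lambda=p_b/p_a$, so that $\mathbb E_a\Lambda=1$. Bayes' rule and Taylor's formula give
$$(1+s)G_P(\pi_s)=\mathbb E_a\Psi(s\Lambda)-\Psi(s)=\mathbb E_a\int_1^\Lambda(\Lambda-z)\,s^2\Psi''(sz)\,dz .$$
By Tonelli's theorem, the integral in the lemma equals $C_\alpha\mathbb E_a\int_1^\Lambda(\Lambda-z)z^{\alpha-2}dz=C_\alpha H_\alpha(p_b,p_a)$. ∎

*Proof of statement 2.* If $l>\rho_rk$, then $kD_\alpha(p_b\|p_a)<lD_\alpha(q_b\|q_a)$ for some $a\neq b$ and $\alpha\in[1/2,r]$. By continuity we may take $\alpha<r$. Applying Lemma 1 to $P^k$ and $Q^l$ gives $G_{P^k}(\pi_s)<G_{Q^l}(\pi_s)$ for some $s$. ∎

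### B. A Compactification of the Priors

Let $Z$ be the closure in $\mathbb X^2\times S^{d-1}$ of the triples $(x,x',e)$ with $x\ne x'$ and $e=(x-x')/|x-x'|$. For a scalar or $\mathcal H$-valued map $h$ that is $C^1$ near $\mathbb X$, set
$$\partial h(x,x',e)=\frac{h(x)-h(x')}{|x-x'|}\quad(x\ne x'),\qquad \partial h(x,x,e)=Dh(x)e .$$
This function is continuous on $Z$. When $v(\pi)>0$, define a probability measure on $Z$ by
$$\nu_\pi=\frac{|x-x'|^2\,\pi(dx)\pi(dx')}{2v(\pi)} .$$
It records which pairs of states carry the variance. Note that
$$\operatorname{Cov}_\pi(X,h(X))=v(\pi)\int e\,\partial h\,d\nu_\pi.\tag{4}$$
Let $\Omega$ be the weak closure of the set of pairs $(\pi,\nu_\pi)$. It is compact and metrizable. We identify a prior of positive variance with its pair.

**Lemma 2.** *Let $(\pi,\nu)\in\Omega$. The measure $\nu$ is invariant under $(x,x',e)\mapsto(x',x,-e)$. If $v(\pi)>0$, then $\nu=\nu_\pi$. If $\pi=\delta_a$, then $\nu$ is supported on $\{x=a\}\cup\{x'=a\}$.*

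*Proof.* Symmetry passes to limits. The second claim holds because $|x-x'|^2\chi$ defines a continuous function on $\mathbb X^2$ for each $\chi\in C(Z)$.

For the third, let $(\pi_n,\nu_{\pi_n})\to(\delta_a,\nu)$ and $U=\{x:|x-a|>\epsilon\}$. For large $n$ we have $v(\pi_n)\ge\pi_n(U)\epsilon^2/4$. Hence
$$\nu_{\pi_n}(x,x'\in U)\le 2\epsilon^{-2}\operatorname{diam}(\mathbb X)^2\,\pi_n(U)\to0 .$$
The set $\{x,x'\in U\}$ is open, so it is $\nu$-null. Let $\epsilon\to0$. ∎

**Lemma 3.** *Under (A2), $G_P/v^r$ extends to a continuous function $\gamma_P$ on $\Omega$.*

*Proof.* The functions $\bar p=\int p_x\,d\pi\in\mathcal H$ and $\zeta=\int e\,\partial p\,d\nu\in\mathcal H^d$ depend continuously on $(\pi,\nu)$ in norm, and $\bar p\ge p_*$.

*Case $r=2$.* Write $m=m(\pi)$ and $v=v(\pi)$. By (4), the posterior mean is $m+v\zeta(y)/\bar p(y)$. Since $\int\zeta\,dy=0$, Taylor's formula gives
$$\gamma_P=\int\frac{\zeta^\top K\zeta}{\bar p}\,dy,\qquad K(y)=\int_0^1(1-t)\,\nabla^2\phi\Big(m+t\frac{v\zeta(y)}{\bar p(y)}\Big)dt.\tag{5}$$
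Use (5) as the definition on all of $\Omega$. By Lemma 2, the argument of $\nabla^2\phi$ lies in the convex hull of $\mathbb X$. The integrand is therefore bounded by $C|\zeta|^2/p_*$, which varies continuously in $L^1(dy)$. Generalized dominated convergence, applied along almost everywhere convergent subsequences, proves continuity.

*Case $r=1$.* Let $J(u,w)=\int_0^1\frac{1-t}{w+t(u-w)}dt$, so that
$$u\log(u/w)-u+w=(u-w)^2J(u,w).$$
Then $G_P=\int\mathbb E[(p_X-\bar p)^2J(p_X,\bar p)]dy$. Put $\bar J=\int J(p_x,\bar p)d\pi$, and let $X'$ be an independent copy of $X$. For almost every $y$,
$$\mathbb E[(p_X-p_{X'})^2J(p_X,\bar p)]=\mathbb E[(p_X-\bar p)^2J(p_X,\bar p)]+\tfrac12\bar J\,\mathbb E(p_X-p_{X'})^2 .$$
Consequently
$$\gamma_P=\int_Z\int(\partial p)^2\big(2J(p_x,\bar p)-\bar J\big)\,dy\,d\nu,\tag{6}$$
which again is defined on all of $\Omega$. The function $p_*J(p_x,\bar p)$ takes values in $[0,1/2]$. By bounded convergence it depends continuously on $(x,\pi)$ in $L^1(p_*dy)$, and hence so does $p_*\bar J$. Also $(\partial p)^2/p_*$ is continuous from $Z$ to $L^1(dy)$. So the inner integral in (6) is jointly continuous in the point of $Z$ and in $\pi$, which proves the claim. ∎

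**Lemma 4.** *Under (A2) and (A3), there are $M\geq1$ and $\epsilon>0$ such that $G_{P^M}\ge\epsilon v^r$.*

*Proof.* For $r=1$, Pinsker's inequality gives
$$G_P\ge\tfrac12\mathbb E\|p_X-\bar p\|_1^2\ge\tfrac18\mathbb E\|p_X-p_{X'}\|_1^2\ge c^2v/4 .$$

For $r=2$, suppose instead that for each $j$ there is a prior with $G_{P^j}(\pi_j)<v(\pi_j)^2/j$. Let $(\pi,\nu)\in\Omega$ be a limit point of these priors. Let $\mathcal A$ be the unital algebra generated by the $C^1$ functions $x\mapsto\int Tp_x\,dy$, with $T$ bounded. It separates points by (A3), so it is dense in $C(\mathbb X)$.

Each $h\in\mathcal A$ has the form $h(x)=\mathbb E\{T\mid X=x\}$ for a bounded statistic $T$ of finitely many observations. For large $j$, strong convexity gives
$$|\operatorname{Cov}_{\pi_j}(X,h(X))|^2=\big|\mathbb E[(m_P(j,\pi_j)-m(\pi_j))T]\big|^2\le C\|T\|_\infty^2\,G_{P^j}(\pi_j).$$
By (4), it follows that
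$$\int e\,\partial h\,d\nu=0\qquad\text{for all }h\in\mathcal A.\tag{7}$$
If $v(\pi)>0$, then (4), (7) and density force the measure $(x-m(\pi))\pi(dx)$ to vanish, which is impossible. So $\pi=\delta_a$. By Lemma 2, (7) now reads
$$\int\frac{(b-a)(h(b)-h(a))}{|b-a|^2}\,\tau(db)+\Sigma\nabla h(a)=0.$$
Here $\tau$ is the image on $\mathbb X\setminus\{a\}$ of the off-diagonal part of $\nu$, and $\Sigma=\int_{x=x'}ee^\top d\nu$.

Replace $h$ by $g^2h$, where $g\in\mathcal A$ and $g(a)=0$. The finite vector measure $(b-a)g(b)^2|b-a|^{-2}\tau(db)$ then annihilates $\mathcal A$, so it is zero. Since $\mathcal A$ separates points, $\tau=0$.

Therefore $\int(\partial h)^2d\nu=\nabla h(a)^\top\Sigma\nabla h(a)=0$ for every $h\in\mathcal A$. At any $z\in\operatorname{supp}\nu$ we get $\int T\,\partial p(z)\,dy=0$ for all bounded $T$. But (A3) and continuity give $\|\partial p\|_1\ge c$ throughout $Z$, a contradiction. ∎

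### C. Eigenmeasures of Bayes' Rule

For $f\in C(\mathbb X)$ and $\omega=(\pi,\nu)\in\Omega$, write $\tilde f(x,x',e)=f(x)+f(x')$ and define
$$T_f\omega=\Big(\frac{e^f\pi}{\pi(e^f)},\ \frac{e^{\tilde f}\nu}{\nu(e^{\tilde f})}\Big),\qquad w_f(\omega)=\frac{\nu(e^{\tilde f})^r}{\pi(e^f)^{2r-1}} .$$
Both are jointly continuous in $(f,\omega)$. On priors of positive variance, $T_f$ is the Bayes update for the likelihood $e^f$. Hence $T_f$ preserves $\Omega$. For such priors,
$$\pi(e^f)\,v(T_f\pi)^r=w_f(\pi)\,v(\pi)^r.\tag{8}$$
The operators $L_f\chi=w_f\cdot(\chi\circ T_f)$ on $C(\Omega)$ satisfy $L_fL_g=L_{f+g}$. A constant $f=c$ acts as multiplication by $e^c$.

Call a probability measure $\mu$ on $\Omega$ an *eigenmeasure* if there is a function $\ell$ such that
$$\int L_f\chi\,d\mu=e^{\ell(f)}\int\chi\,d\mu\qquad\text{for all }f\in C(\mathbb X),\ \chi\in C(\Omega).\tag{9}$$
Then $\ell(f)=\log\int w_f\,d\mu$ is additive and continuous, hence linear, and $\ell(1)=1$. Identity (9) extends to bounded Borel $\chi$.

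**Lemma 5.** *Under the assumptions of Theorem 1, if $\rho_r(P,Q)>1$, then $\int(\gamma_P-\gamma_Q)\,d\mu>0$ for every eigenmeasure $\mu$.*

*Proof.* The hypothesis, (A3) and the symmetry $\alpha\leftrightarrow1-\alpha$ give
$$H_\alpha(p_b,p_a)>H_\alpha(q_b,q_a)\qquad(a\ne b,\ 1-r\le\alpha\le r).\tag{10}$$

The eigenmeasures with a given $\ell$ form a compact convex set. The integral in the lemma attains its minimum over this set at an extreme point, so we may assume that $\mu$ is extreme. If a Borel set is invariant under all $T_f$, the restriction of $\mu$ to it also satisfies (9). Such a set therefore has measure zero or one. Apply this to the sets $\{\omega:\pi(U)>0\}$, with $U$ in a countable base of $\mathbb X$. It follows that $\operatorname{supp}\pi$ equals a fixed set $S$ almost surely.

Jensen's inequality gives $\ell(f)\ge\int n^{-1}\log w_{nf}\,d\mu$. Letting $n\to\infty$ and using bounded convergence,
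$$\ell(f)\ge\int\Big(r\max_{\operatorname{supp}\nu}\tilde f-(2r-1)\max_Sf\Big)d\mu.\tag{11}$$

**Case 1. $S$ contains three distinct points $a_1,a_2,a_3$.** Choose continuous $h_i\ge0$ with $h_1+h_2+h_3=1$ and $h_i(a_j)=0$ for $j\ne i$. Since $\nu=\nu_\pi$, both maxima in (11) are zero for $f=-h_i$. Summing over $i$ gives $\ell(-1)\ge0$, a contradiction. So this case does not occur.

**Case 2. $S=\{a,b\}$ with $a\ne b$.** Regard $\mu$ as a law for the parameter $s\in(0,\infty)$ of $\pi_s$. Choose $f$ with $f(a)=0$ and $f(b)=1$, and put
$$\alpha=\ell(f),\qquad u(s)=(1+s)v(\pi_s)^r=|b-a|^{2r}s^r(1+s)^{1-2r}.$$
The map $T_{tf}$ sends $s$ to $e^ts$, and (8) gives $w_{tf}=u(e^ts)/u(s)$. By (9), the locally finite measure $s^\alpha u(s)^{-1}\mu(ds)$ is invariant under dilations. Hence
$$\mu(ds)=C\,u(s)\,s^{-\alpha-1}ds$$
for some $C>0$. Because $\mu$ is finite, $1-r<\alpha<r$. Lemma 1 gives $\int\gamma_P\,d\mu=CC_\alpha H_\alpha(p_b,p_a)$, and likewise for $Q$. The claim follows from (10).

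**Case 3. $S=\{a\}$.** Let $B(\omega)$ be the set of $b$ such that $(b,a,e)\in\operatorname{supp}\nu$ for some $e$. By Lemma 2, adding (11) for $f$ and for $-f$ gives
$$0\ge r\int\big(\max_Bf-\min_Bf\big)d\mu .$$
Taking the coordinate functions for $f$ shows that $B(\omega)$ is almost surely a single point $b=b(\omega)$. We check that $\gamma_P(\omega)>\gamma_Q(\omega)$ at each such $\omega$.

*Case 3a: $b\ne a$.* The measure $\nu$ puts mass $1/2$ on each ordering of the pair. By (5) and (6),
$$\gamma_P(\omega)=C\,\frac{H_r(p_b,p_a)}{|b-a|^2},$$
where $C=e^\top\nabla^2\phi(a)e>0$ if $r=2$, and $C=1$ if $r=1$. Again (10) applies.

*Case 3b: $b=a$.* Let $\Sigma=\int ee^\top d\nu$, and let $F_P=\int\nabla p_a\nabla p_a^\top/p_a\,dy$ be the Fisher information matrix. By (5) and (6), $\gamma_P(\omega)=\operatorname{tr}(WF_P)$. Here $W=\frac12\Sigma\nabla^2\phi(a)\Sigma$ if $r=2$, and $W=\frac12\Sigma$ if $r=1$. In both cases $W$ is positive semidefinite, nonzero and independent of the sensor.

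The point $a$ is not isolated, so (A1) gives $(a,a,e)\in Z$ for every unit vector $e$. As distinct pairs approach this triple,
$$\frac{D_1(p_x\|p_{x'})}{|x-x'|^2}=\int(\partial p)^2J(p_x,p_{x'})\,dy\ \longrightarrow\ \tfrac12e^\top F_Pe .$$
By (A3) and Pinsker's inequality, $F_P$ is positive definite. By (1), $F_P-\rho'F_Q$ is positive semidefinite for some $\rho'>1$. Thus $F_P-F_Q$ is positive definite, and $\operatorname{tr}(W(F_P-F_Q))>0$. ∎

### D. The Auxiliary Sensor

Let $g_0=0$. Choose polynomials $g_1,g_2,\dots$ whose restrictions form a dense subset of $\{g\in C(\mathbb X):\|g\|_\infty\le1/2\}$. Let $E_j$ be the binary sensor with probabilities $(1\pm g_j(x))/2$. The sensor $E$ draws $j$ with probability $c_j>0$, independently of the state, and reports $j$ together with one observation of $E_j$.

Then $G_E=\sum_jc_jG_{E_j}$, where $G_{E_0}=0$ and $G_{E_j}\le C_jv^r$ by Lemma 3. Given $\epsilon>0$, we can therefore choose the weights so that
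$$G_E\le\epsilon v^r.\tag{12}$$

Write the likelihood of the symbol $y=(j,\pm)$ as $\beta_ye^{f_y(x)}$, with $\beta_y=c_j/2$ and $f_y=\log(1\pm g_j)$. Denote the symbol $(0,+)$ by $0$, so that $f_0=0$. Put $\mathcal L=\sum_y\beta_yL_{f_y}$. By (3) and (8), every prior of positive variance satisfies
$$G_{E^n\otimes P}-G_{E^n\otimes Q}=v^r\,\mathcal L^n(\gamma_P-\gamma_Q).\tag{13}$$

**Lemma 6.** *If $\psi\in C(\Omega)$ has positive integral under every eigenmeasure, then $\mathcal L^n\psi>0$ on $\Omega$ for all large $n$.*

*Proof.* Suppose $\mathcal L^n\psi(\omega_n)\le0$ for infinitely many $n$. Give a word $(y_1,\dots,y_n)$ the probability
$$\frac{\beta_{y_1}\cdots\beta_{y_n}\,w_F(\omega_n)}{\mathcal L^n1(\omega_n)},\qquad F=f_{y_1}+\dots+f_{y_n}.$$
This law is exchangeable. Let $\xi=T_F\omega_n$, and let $\theta(y)$ be the empirical frequency of the symbol $y$. Then $\mathbb E_n\psi(\xi)\le0$. We regard $\theta$ as a point of a countable product of copies of $[0,1]$, which is compact.

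Changing the first symbol from $0$ to $y$ has three effects. It multiplies the probability of the word by $(\beta_y/\beta_0)w_{f_y}(\xi)$, it replaces $\xi$ by $T_{f_y}\xi$, and it changes each frequency by at most $1/n$. By exchangeability, for continuous $\chi$ and $h$,
$$\beta_0\,\mathbb E_n[\theta(y)\chi(\xi)h(\theta)]=\beta_y\,\mathbb E_n[\theta(0)\,L_{f_y}\chi(\xi)\,h(\theta)]+o(1).\tag{14}$$
There is no error term when $h=1$. Since $\|f_y\|_\infty\le\log2$, this gives $\mathbb E_n\theta(y)\le C\beta_y$, uniformly in $n$ and $y$.

Pass to a subsequence along which $(\xi,\theta)$ converges in law. The last bound is summable in $y$, so the limit satisfies $\mathbb E\sum_y\theta(y)=1$. Since $\sum_y\theta(y)\le1$, the sum equals one almost surely.

Let $\mu_\theta$ be the conditional law of $\xi$ given $\theta$ in the limit. By (14) and separability of $C(\Omega)$, almost surely
$$\beta_0\,\theta(y)\int\chi\,d\mu_\theta=\beta_y\,\theta(0)\int L_{f_y}\chi\,d\mu_\theta\qquad\text{for all }y\text{ and }\chi .$$
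If $\theta(0)$ were zero, every $\theta(y)$ would be zero. Hence $\theta(0)>0$, and for every $f=f_y$,
$$\int L_f\chi\,d\mu_\theta=\int w_f\,d\mu_\theta\int\chi\,d\mu_\theta\qquad\text{for all }\chi .$$
The set of $f$ with this property is closed under addition and under uniform limits. The closure of $\{f_y\}$ contains a neighborhood of zero, so this set is all of $C(\mathbb X)$.

Thus $\mu_\theta$ is almost surely an eigenmeasure, and $\mathbb E\psi(\xi)=\mathbb E\int\psi\,d\mu_\theta>0$. This contradicts $\mathbb E_n\psi(\xi)\le0$. ∎

### E. Proof of Statement 1

Choose positive integers $s,t$ with $\kappa<s/t<\rho_r(P,Q)$. Rényi divergences are additive, so
$$\rho_r(P^t,Q^s)=\frac ts\,\rho_r(P,Q)>1.$$
By Lemma 4 and (12), choose $M$ and $E$ such that $P^M\succeq E$. Apply Lemmas 3, 5 and 6 to $P^t$ and $Q^s$. Together with (13), they give an $n$ for which
$$E^n\otimes P^t\succeq E^n\otimes Q^s .$$
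Replacing one block at a time, we obtain for every $j\ge1$
$$P^{Mn+tj}\succeq E^n\otimes P^{tj}\succeq E^n\otimes Q^{sj}\succeq Q^{sj}.$$
Take $j=\lfloor(k-Mn)/t\rfloor$. For all large $k$ we have $sj\ge\kappa k$, and therefore $P^k\succeq Q^l$ for every $l\le\kappa k$. This completes the proof of Theorems 1 and 2. ∎
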